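# Minimax Classification under Concept Drift with Optimal Multidimensional Mistake Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive minimax risk classifiers (AMRCs) follow concept drift by tracking the expectations of $m$ features. Their known mistake bound exceeds the smallest minimax risks by the accumulated tracking error times the 1-norm $B$ of the optimal parameters. This paper presents aggregated AMRCs, which keep that guarantee and also satisfy a stronger one without knowledge of $B$ or of the drift. For fixed $m$, the factor $B$ becomes $B^{1/(2s+1)}$ if the expectations have smoothness $s$, and $\sqrt{\log B}$ if they are polynomials in time. In general, the excess mistakes are governed by an effective dimension that adds up the complexities of the $B^2$ fastest components. We prove lower bounds that match up to constants, except for a start-up term that we determine up to a factor $\sqrt{\log T}$ over $T$ steps. We also show that instantaneous error probabilities admit no comparable improvement.

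## 1. Introduction

The distribution that generates a data stream is seldom constant, and its features seldom change at the same pace. Álvarez et al. (2022) addressed such multidimensional drift with AMRCs. These methods track each component of the mean vector of a feature mapping and minimize the worst-case error over the distributions compatible with the estimates. Only the mean vector needs to evolve regularly, so consecutive distributions may even have disjoint supports.

The main theorem of Álvarez et al. (2022) bounds the error at each time by the smallest minimax risk plus the largest tracking error times a parameter norm. The mistake bound is the sum of these instantaneous bounds. It is therefore linear in a norm that can be arbitrarily large, and it charges every component at the rate of the fastest one. Later analyses refine the estimation error and quantify effective sample sizes, but remain linear in the parameters (Mazuelas et al., 2023; Álvarez et al., 2023; 2025).

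Other techniques for drift rely on the regularity of losses or comparators. Methods based on windows, wavelets, or weights estimate the current losses of a family of rules (Mazzetto & Upfal, 2023; Baby et al., 2025; Brock & Nagler, 2026). In our setting 0-1 risks can change abruptly, and their smooth upper bounds have a range proportional to the norm. Dynamic regret bounds use the path-length or higher-order differences of the comparators (Zhang et al., 2018; Wang et al., 2026). However, the optimal parameters solve linear programs and can jump even if the mean vector is a polynomial. For a fixed comparator, exponential weights give a logarithmic dependence on the norm (Foster et al., 2018; Qian et al., 2024). Restarting such methods can exploit a common first-order rate of change, but not component-wise or higher-order regularity.

This paper determines the order of the mistakes achievable under multidimensional and high-order drift. The contributions are the following.

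- We develop aggregated AMRCs, which weight perturbed trajectories of the mean vector by their classification errors.
- We prove a mistake bound in terms of an effective dimension of the drift. It holds without knowing the norm, the smoothness, or the horizon.
- We prove a lower bound with the same effective dimension, for every dimension, norm, and profile of smoothness.
- We show that a logarithm of the norm is necessary even for constant mean vectors, and that a nearly linear factor is necessary for instantaneous errors.

The results are statistical: the running time of the proposed method is exponential in $m$.

Section 2 recalls the setting and the existing guarantee. Section 3 gives the methodology and the main theorem, Section 4 describes the tracking step, and Section 5 presents the lower bounds. Proofs are in the appendices.

**Notations:** logarithms are natural and $\log_+=\max\{\log,0\}$; $\langle\cdot\rangle$ rounds each component toward zero; $k\ge0$ is a fixed integer, and polynomials in time have degree at most $k$; $c$ and $C$ are positive constants that depend only on $k$ and may change between occurrences.

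## 2. Preliminaries

This section states the problem and then recalls minimax risk classifiers (MRCs) and their guarantees under drift.

### 2.1. Problem formulation

The sets of instances $\mathcal X$ and labels $\mathcal Y$ are finite, and $\Phi:\mathcal X\times\mathcal Y\to[-1,1]^m$ is a known feature mapping. The pairs $(x_t,y_t)\sim \mathrm p_t$ are independent, with mean vectors $\boldsymbol\tau_t=\mathbb E_{\mathrm p_t}\{\Phi\}$. At time $t$ the learner chooses a rule $\mathrm h_t$ from the preceding pairs, draws $\hat y_t\sim\mathrm h_t(\cdot|x_t)$, and observes $y_t$. We write $R_t(\mathrm h)$ for the error probability of $\mathrm h$ under $\mathrm p_t$, and $M_T=\sum_{t\le T}\mathbb 1\{\hat y_t\ne y_t\}$.

### 2.2. Minimax risk classifiers

For $\boldsymbol\mu,\boldsymbol\tau\in\mathbb R^m$, let
$$\varphi(\boldsymbol\mu)=\max_{x\in\mathcal X,\ \emptyset\neq\mathcal C\subseteq\mathcal Y}\frac{\sum_{y\in\mathcal C}\Phi(x,y)^{\mathrm T}\boldsymbol\mu-1}{|\mathcal C|},\qquad F(\boldsymbol\mu,\boldsymbol\tau)=1-\boldsymbol\tau^{\mathrm T}\boldsymbol\mu+\varphi(\boldsymbol\mu).$$
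The numbers $(\Phi(x,y)^{\mathrm T}\boldsymbol\mu-\varphi(\boldsymbol\mu))_+$ add up to at most one over $y$. Normalizing them gives a rule $\mathrm h^{\boldsymbol\mu}$, taken to be uniform if they all vanish. Hence
$$0\le1-\mathrm h^{\boldsymbol\mu}(y|x)\le F(\boldsymbol\mu,\Phi(x,y)),\qquad R_t(\mathrm h^{\boldsymbol\mu})\le F(\boldsymbol\mu,\boldsymbol\tau_t).\tag{1}$$

The smallest minimax risk is $R_t^\infty=\min_{\boldsymbol\mu}F(\boldsymbol\mu,\boldsymbol\tau_t)$, with minimizer $\boldsymbol\mu_t^\infty$. It is the best error that can be guaranteed when $\boldsymbol\tau_t$ is known (Mazuelas et al., 2023). For an integer $B\ge1$ we also define
$$R_t^B=\min_{\|\boldsymbol\mu\|_1\le B}F(\boldsymbol\mu,\boldsymbol\tau_t),$$
which equals $R_t^\infty$ if $\|\boldsymbol\mu_t^\infty\|_1\le B$.

Let $\mathrm h^{\boldsymbol\tau,B}$ be the rule given by a fixed minimizer of $F(\cdot,\boldsymbol\tau)$ over $\|\boldsymbol\mu\|_1\le B$. By (1) and two applications of Hölder's inequality,
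$$R_t(\mathrm h^{\boldsymbol\tau,B})\le R_t^B+2B\|\boldsymbol\tau-\boldsymbol\tau_t\|_\infty.\tag{2}$$

The AMRC $\mathrm h_t^0$ of Álvarez et al. (2022) uses an estimate $\hat{\boldsymbol\tau}_t$ and a confidence vector $\boldsymbol\lambda_t$. If $\boldsymbol\lambda_t\succeq|\boldsymbol\tau_t-\hat{\boldsymbol\tau}_t|$, their Theorem 1 bounds $R_t(\mathrm h_t^0)$ by the computable minimax risk, and the latter by $R_t^\infty+2\|\boldsymbol\lambda_t\|_\infty\|\boldsymbol\mu_t^\infty\|_1$. With probability at least $1-\delta$, this gives
$$M_T\le\sum_{t\le T}R_t^\infty+2\sum_{t\le T}\|\boldsymbol\lambda_t\|_\infty\|\boldsymbol\mu_t^\infty\|_1+\sqrt{2T\log(1/\delta)}.\tag{3}$$

## 3. Methodology of aggregated AMRCs

This section describes the learning method, defines the effective dimension of the drift, and states the main result.

Time is divided into epochs $\{N+1,\dots,2N\}$ for $N=1,2,4,\dots$, and we set $\mathrm h_1=\mathrm h^0_1$. Each epoch uses a countable set of *candidates*. Candidate $a$ has a prior weight $\pi(a)$, a rate $\rho_a\in(0,1/2]$, and a rule $\mathrm h_t^a$ computed from the pairs before $t$. The prior weights add up to at most one.

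One candidate is the AMRC $\mathrm h_t^0$, with weight $1/2$ and rate $1/(2\sqrt N)$. The others are MRCs for the perturbed mean vectors defined in Section 4. Algorithm 1 combines them with the Prod update with multiple learning rates (Gaillard et al., 2014).

> **Algorithm 1** Learning and prediction in epoch $N$
>
> Set $G_{N+1}(a)=1$ for every candidate $a$. For $t=N+1,\dots,2N$:
> 1. Predict with the mixture $\mathrm h_t$ of the rules $\mathrm h_t^a$, with weights proportional to $\pi(a)\rho_aG_t(a)$.
> 2. Observe $y_t$ and compute $r_t(a)=\mathrm h_t^a(y_t|x_t)-\mathrm h_t(y_t|x_t)$.
> 3. Update $G_{t+1}(a)=G_t(a)(1+\rho_ar_t(a))$.

### 3.1. Multidimensional adaptation to time changes

Fix a horizon $T$. Component $i$ is *$(s_i,L_i)$-smooth*, with $0<s_i\le k+1$ and $L_i\geq0$, if for every set $J\subseteq\{1,\dots,T\}$ of consecutive times there is a polynomial $P$ such that
$$\max_{t\in J}|\tau_{t,i}-P(t)|\le L_i(|J|/T)^{s_i}.$$
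This covers Hölder functions of $t/T$. The case $L_i=0$ is the noiseless kinematic model of order $k$. Every sequence satisfies the condition for some $L_i$.

For a target excess error $\varepsilon>0$, let
$$n_i(\varepsilon)=1+(BL_i/\varepsilon)^{1/s_i},\qquad\kappa_i=\log(e+i/B^2).$$
About $n_i(\varepsilon)$ polynomial pieces describe component $i$ with accuracy $\varepsilon/B$. We define
$$d(\varepsilon)=\text{sum of the }\min\{m,B^2\}\text{ largest numbers among }\kappa_1n_1(\varepsilon),\dots,\kappa_mn_m(\varepsilon).$$
This function is continuous and non-increasing, so $T\varepsilon^2=d(\varepsilon)$ has a unique solution $\varepsilon_T$. The *effective dimension* and the *start-up term* are
$$d_T=d(\varepsilon_T),\qquad d_0=m\log_+(B^2/m).$$

### 3.2. Performance guarantees

The next result bounds the mistakes of a single algorithm, whose only inputs are $\Phi$, $k$, and the rules $\mathrm h_t^0$.

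**Theorem 1.** *Let $T,B\ge1$ be integers, let $\delta\in(0,1)$, and let each component $i$ be $(s_i,L_i)$-smooth. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$M_T\le\sum_{t\le T}R_t^B+C\sqrt{T(d_T+d_0)\log(2/\delta)}.\tag{4}$$
*In particular, $R_t^B$ can be replaced by $R_t^\infty$ if $B\ge\max_{t\le T}\|\boldsymbol\mu_t^\infty\|_1$. In addition, with probability at least $1-\delta$,*
$$M_T\le\sum_{t\le T}R_t(\mathrm h_t^0)+C\sqrt{T\log(2/\delta)}.\tag{5}$$

*Proof.* See Appendix A. ∎

Inequality (5) retains the mistake bounds of Álvarez et al. (2022), including the computable one, up to the constant in the deviation term. Inequality (4) requires no valid confidence vector, and it can be optimized over $B$ and the smoothness parameters. Integrating over $\delta$ bounds the expected excess by $C\sqrt{T(d_T+d_0)}$.

Table 1 compares the guarantees for $m\le B^2$. For (3) we use the optimal estimation error, of order $T^{-1/2}+L^{1/(2s+1)}T^{-s/(2s+1)}$ (Tsybakov, 2009), and ignore logarithms.

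*Table 1. Order of the excess mistakes. The last two rows show the leading term for large $T$.*

| Components of the mean vector | Bound (3) | Theorem 1 |
|---|---|---|
| All polynomial | $B\sqrt T$ | $\sqrt{mT\log(eB^2/m)}$ |
| All $(s,L)$-smooth | $B\,L^{\frac1{2s+1}}T^{\frac{s+1}{2s+1}}$ | $(BL)^{\frac1{2s+1}}m^{\frac s{2s+1}}T^{\frac{s+1}{2s+1}}$ |
| $q$ are $(s,L)$-smooth, the rest polynomial | $B\,L^{\frac1{2s+1}}T^{\frac{s+1}{2s+1}}$ | $(BL)^{\frac1{2s+1}}q^{\frac s{2s+1}}T^{\frac{s+1}{2s+1}}$ |

Thus the dependence on the norm improves exponentially for polynomial drift and polynomially for smooth drift. The last row shows that a few fast components reduce the excess even further, whereas (3) only sees the fastest one. For $m>B^2$ we have $d_0=0$, and the second row holds with $B^2\log(e+m/B^2)$ in place of $m$. Hence (4) also covers high-dimensional feature mappings.

## 4. Tracking the time-varying mean vector

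This section defines the candidates of epoch $N$ and shows that one with a large prior weight follows the true mean vector closely.

For a length $V$ with $k+1\le V\le N$, consider the blocks
$$I_b=\{N+(b-1)V+1,\dots,N+bV\},\qquad b=0,1,\dots,\lceil N/V\rceil.$$
On $I_b$ we write polynomials in the variable $u=(t-N)/V-b+1\in(0,1]$, using the basis $\mathbf v(u)=(1,u,\dots,u^k)^{\mathrm T}$. Passing to the next block multiplies the coefficient vector by the integer matrix $\mathbf H=\big(\binom jl\big)_{l,j=0}^k$. The *tracker with window $V$* predicts on $I_b$ with the least-squares polynomial fitted to the values $\Phi_i(x_t,y_t)$, $t\in I_{b-1}$. We denote its output by $\hat\tau^V_{t,i}$.

A candidate is specified by the following choices.

1. Positive integers $B,D,\Lambda$ with $\Lambda D\le N/4$. They determine the rate $\rho=\sqrt{\Lambda D/N}$, the resolution $\gamma=\rho/B$, and the numbers $\kappa_i$.
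2. An integer $\nu_i\ge0$ for each component. If $\nu_i=0$, then $W_i=V_i=\lceil NB^2\kappa_i/D\rceil$. Otherwise $W_i=N$ and $V_i=\lfloor N/\nu_i\rfloor$. We require $k+1\le V_i\le N$.
3. Vectors $\mathbf w_{i,b}\in\mathbb Z^{k+1}$ for $b=1,\dots,\lceil N/V_i\rceil$.

These vectors drive an integer-valued kinematic model that corrects the tracker. On the $b$-th block of length $V_i$,
$$\mathbf z_{i,b}=\mathbf H\mathbf z_{i,b-1}+\mathbf w_{i,b},\quad\mathbf z_{i,0}=\mathbf 0,\qquad\tilde\tau_{t,i}=\hat\tau_{t,i}^{W_i}+\gamma\,\mathbf z_{i,b}^{\mathrm T}\mathbf v(u).\tag{6}$$
The rule of the candidate is $\mathrm h^{\tilde{\boldsymbol\tau}_t,B}$.

The prior weight is $1/2$ times a product of probabilities. Each of $B,D,\Lambda$ takes the value $j$ with probability $1/(j(j+1))$. The integer $\nu_i$ and each entry of $\mathbf w_{i,b}$ take the value $j$ with probability proportional to $(1+|j|)^{-3\kappa_i}$, over $j\geq 0$ and $j\in\mathbb Z$ respectively. Choices that violate the constraints are discarded.

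**Theorem 2.** *Under the hypotheses of Theorem 1, let $D=\lceil d_T+d_0\rceil$ and let $\Lambda\ge C$ be an integer. In every epoch with $4\Lambda D\le N<T$ there is a data-dependent candidate $a$, with parameters $B,D,\Lambda$, such that:*

1. *its vector $\tilde{\boldsymbol\tau}_t$ is determined by the pairs before $t$;*
2. *$\|\tilde{\boldsymbol\tau}_t-\boldsymbol\tau_t\|_\infty\le C\gamma$ for $N<t\le\min\{2N,T\}$;*
3. *$\log(1/\pi(a))\le C\Lambda D$ with probability at least $1-Ce^{-c\Lambda}$.*

*Proof.* See Appendix B. ∎

The accuracy $\gamma$ can be far smaller than the error of any estimator of $\boldsymbol\tau_t$. This is possible because the learner only competes with the candidate and never has to identify it. Fewer than $B^2$ components are too fast to be tracked at this accuracy. They are encoded piece by piece, as in the entropy bounds of Kolmogorov & Tikhomirov (1959). The others are estimated, and only the rare large errors of their trackers are encoded.

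**Remark.** The proof only uses states with $\|\mathbf z_{i,b}\|_\infty\le C/\gamma$. The states form a Markov chain under the prior, and each rule depends on the corrections only through the current states. If $B$ is restricted to $B\le B_{\max}$, the mixture can therefore be computed by a forward recursion. For fixed $m$ and $k$, this requires a number of MRC optimizations that is polynomial in $T$ and $B_{\max}$.

## 5. Optimality of the performance guarantees

This section shows that the effective dimension is the correct measure of difficulty, and then examines the remaining dependence on the norm. All the lower bounds use binary labels and hold for every learner.

We call the components *sorted* if $n_1(\varepsilon_T)\ge\dots\ge n_m(\varepsilon_T)$. Such a labeling always exists: solve $T\varepsilon^2=d(\varepsilon)$ with the values $n_i(\varepsilon)$ arranged in decreasing order, and use the order at the solution.

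**Theorem 3.** *Let $T,m,B$ and $(s_i,L_i)_{i\le m}$ be arbitrary, with sorted components. There is a feature mapping such that, for every learner, some sequence of distributions with $(s_i,L_i)$-smooth components and $\max_t\|\boldsymbol\mu_t^\infty\|_1\le B$ satisfies*
$$\mathbb E\{M_T\}\ge\sum_{t\le T}R_t^\infty+c\min\{T,\sqrt{Td_T}\}.$$

*Proof.* See Appendix C. ∎

Let $\mathcal E_T$ be the minimax expected excess over this class of sequences, in the worst case over feature mappings. It does not depend on how the components are labeled. By Theorems 1 and 3, with $d_T$ computed for sorted components,
$$\mathcal E_T\asymp\min\{T,\sqrt{Td_T}\}\qquad\text{whenever }d_0=O(d_T).$$
The condition holds for every $T$ if $m\ge B^2$. For arbitrary $m$ and $B$, it holds for all large $T$ as soon as some $L_i>0$.

Algorithm 1 attains this order if the components are supplied sorted. Since $1\le\kappa_i\le\kappa_m$, any other labeling loses at most a factor $\sqrt{\log(e+m/B^2)}$, which is bounded for $m\le B^2$.

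**Theorem 4.** *There is an absolute constant $C_0$ such that the following statements hold for all $T$.*

*(a) If $m\ge5$ and $B\ge(2T)^{C_0}$, there is a feature mapping such that, for every learner, some sequence with constant mean vector and $\max_t\|\boldsymbol\mu_t^\infty\|_1\le B$ satisfies*
$$\mathbb E\{M_T\}\ge\sum_{t\le T}R_t^\infty+c\min\Big\{T,\sqrt{Tm\log B/\log(2T)}\Big\}.$$

*(b) If $m=2$ and $B\ge16$, there is a feature mapping such that, for every learner, some sequence with mean vector affine in $t$ and $\max_t\|\boldsymbol\mu_t^\infty\|_1\le B$ satisfies*
$$\mathbb E\{R_T(\mathrm h_T)\}\ge R_T^\infty+c\min\Big\{1,B/\sqrt{T\log B}\Big\}.$$

*Proof.* See Appendix D. ∎

Part (a) shows that the start-up term cannot be removed. It is related to the impossibility of norm-free regret in adversarial linear regression (Chen et al., 2026), but here the data are independent and the mean vector does not move. If $B<(2T)^{C_0}$, then $d_0\le Cd_T\log(2T)$. Therefore, for $m\ge5$ and all values of the other parameters,
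$$c\min\Big\{T,\sqrt{T\big(d_T+d_0/\log(2T)\big)}\Big\}\le\mathcal E_T\le C\min\Big\{T,\sqrt{T(d_T+d_0)}\Big\}.$$

Part (b) shows that the instantaneous bound of Álvarez et al. (2022) has essentially the best dependence on the norm. In the same setting, Theorem 1 with $k\geq1$ gives an average excess error of order $\sqrt{\log B/T}$. Accumulated mistakes can thus be controlled with a norm dependence exponentially smaller than that of the error at a prescribed time.

## 6. Conclusion

The paper presents aggregated AMRCs and characterizes the mistakes achievable under multidimensional concept drift. The excess over the smallest minimax risks is governed by the complexities of the $B^2$ fastest components, rather than by the norm times the largest tracking error. It remains open to close the factor $\sqrt{\log T}$ in the start-up term, to decide whether unsorted components must cost a logarithm when $m\gg B^2$, and to attain the bounds in time polynomial in $m$.

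## References

- Álvarez, V., Mazuelas, S., and Lozano, J. A. Minimax classification under concept drift with multidimensional adaptation and performance guarantees. *ICML*, 2022.
- Álvarez, V., Mazuelas, S., and Lozano, J. A. Minimax forward and backward learning of evolving tasks with performance guarantees. *NeurIPS*, 2023.
- Álvarez, V., Mazuelas, S., and Lozano, J. A. Supervised learning with evolving tasks and performance guarantees. *JMLR*, 26, 2025.
- Baby, D., Tang, Y., Nguyen, H. D., Wang, Y.-X., and Pyati, R. Adaptive estimation and learning under temporal distribution shift. *ICML*, 2025.
- Brock, T. and Nagler, T. Fast rates for nonstationary weighted risk minimization. arXiv:2602.05742, 2026.
- Chen, F., Qian, J., Rakhlin, A., and Zhivotovskiy, N. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628, 2026.
- Foster, D. J., Kale, S., Luo, H., Mohri, M., and Sridharan, K. Logistic regression: the importance of being improper. *COLT*, 2018.
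- Gaillard, P., Stoltz, G., and van Erven, T. A second-order bound with excess losses. *COLT*, 2014.
- Kolmogorov, A. N. and Tikhomirov, V. M. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 14, 1959.
- Littlestone, N. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2, 1988.
- Mazuelas, S., Romero, M., and Grünwald, P. Minimax risk classifiers with 0-1 loss. *JMLR*, 24, 2023.
- Mazzetto, A. and Upfal, E. An adaptive algorithm for learning with unknown distribution drift. *NeurIPS*, 2023.
- Qian, J., Rakhlin, A., and Zhivotovskiy, N. Refined risk bounds for unbounded losses via transductive priors. arXiv:2410.21621, 2024.
- Spencer, J. Six standard deviations suffice. *Trans. AMS*, 289, 1985.
- Tsybakov, A. B. *Introduction to Nonparametric Estimation*. Springer, 2009.
- Wang, Y.-H., Zhao, P., and Zhou, Z.-H. On the relation between interval regret and dynamic regret. arXiv:2609.34423, 2026.
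- Zhang, L., Lu, S., and Zhou, Z.-H. Adaptive online learning in dynamic environments. *NeurIPS*, 2018.

## Appendix A. Proof of Theorem 1

The definition of $\mathrm h_t$ gives $\sum_a\pi(a)\rho_aG_t(a)r_t(a)=0$. Hence $\sum_a\pi(a)G_t(a)$ is constant within an epoch and at most one. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, every candidate satisfies, for every data sequence,
$$\sum_{t=N+1}^{\min\{2N,T\}}r_t(a)\le\rho_aN+\frac{\log(1/\pi(a))}{\rho_a}.\tag{7}$$

Let $\mathrm g_t$ be any rules determined by the pairs before $t$. The variables
$$\big[\mathbb 1\{\hat y_t\ne y_t\}-1+\mathrm h_t(y_t|x_t)\big]+\big[1-\mathrm g_t(y_t|x_t)-R_t(\mathrm g_t)\big]$$
are martingale differences bounded by 2. By Azuma's inequality, with probability at least $1-\delta/2$,
$$M_T\le\sum_{t\le T}R_t(\mathrm g_t)+\sum_{t\le T}\big[\mathrm g_t(y_t|x_t)-\mathrm h_t(y_t|x_t)\big]+\sqrt{8T\log(2/\delta)}.\tag{8}$$
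For $\mathrm g_t=\mathrm h_t^0$, the right side of (7) is at most $2\sqrt N$. Summing over epochs proves (5).

For (4), list the epochs with $N<T$ backward as $N_0,N_1,\dots$, so that $N_j\le2^{-j}T$. Let $D=\lceil d_T+d_0\rceil$ and $\Lambda_j=\lceil C(j+\log(2/\delta))\rceil$. Take $C$ large enough that Theorem 2 applies with failure probability at most $2^{-j-2}\delta$. These probabilities add up to at most $\delta/2$.

If $N_j\ge4\Lambda_jD$, let $\mathrm g_t$ be the rule of the candidate in Theorem 2. This rule is determined by the past by part 1. By (2) and part 2, $R_t(\mathrm g_t)\le R_t^B+C\sqrt{\Lambda_jD/N_j}$. By (7) and part 3, the epoch contributes at most $C\sqrt{N_j\Lambda_jD}$ to the second sum in (8).

In the remaining epochs and at $t=1$, let $\mathrm g_t=\mathrm h_t$. Since $R_t^B\ge0$, each such epoch contributes at most $N_j\le2\sqrt{N_j\Lambda_jD}$ to the excess.

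The result follows from (8) and $\sum_j\sqrt{N_j\Lambda_jD}\le C\sqrt{TD\log(2/\delta)}$. ∎

## Appendix B. Proof of Theorem 2

**Least squares.** For $V\ge k+1$, the matrices $V^{-1}\sum_{j\le V}\mathbf v(j/V)\mathbf v(j/V)^{\mathrm T}$ are positive definite and converge to the Hilbert matrix. Their inverses are therefore uniformly bounded. Each coefficient of a least-squares fit on a block is thus a combination of the fitted values with weights at most $C/V$ in absolute value. This also holds in the coordinates of the next block.

We use two consequences. First, the fit to values bounded by $x$ has coefficients bounded by $Cx$. In particular, this applies to a polynomial bounded by $x$ on a block. Second, let $\boldsymbol\xi$ be the coefficient vector of the fit to the noise $\tau_{t,i}-\Phi_i(x_t,y_t)$. By Hoeffding's inequality, each entry has absolute value at least $x$ with probability at most $2e^{-cVx^2}$. Summing over the multiples of $x$ gives
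$$\mathbb E\|\langle\boldsymbol\xi/x\rangle\|_1\le Ce^{-cVx^2}\qquad\text{if }Vx^2\ge C.\tag{9}$$

**Choice of the blocks.** Write $n_i=n_i(\varepsilon_T)$. Since $\varepsilon_T=\sqrt{d_T/T}\le\rho$, we have
$$L_i\le\gamma n_i^{s_i}.\tag{10}$$
Call $i$ *fast* if $\kappa_in_i>D/B^2$, and *slow* otherwise. There are fewer than $B^2$ fast components, since otherwise $d_T>D$. Hence
$$\sum_{i\text{ fast}}\kappa_in_i\le D.\tag{11}$$

Take $\nu_i=\lceil n_i\rceil$ for fast components and $\nu_i=0$ for slow ones. In both cases $4\Lambda\le V_i\le\min\{N,2N/n_i\}$, so the choice is admissible. The number of blocks is at most $4n_i$ for a fast component and at most $2D/(B^2\kappa_i)$ for a slow one.

Set $\mathbf w_{i,b}=\mathbf 0$ for blocks that start after $T$. For every other block $b\ge1$, smoothness and (10) give a deterministic polynomial $P_b$ within $C\gamma$ of $\tau_{t,i}$ on $(I_{b-1}\cup I_b)\cap\{1,\dots,T\}$. We choose $\mathbf z_{i,b}$ below, which determines $\mathbf w_{i,b}$ through (6).

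**Slow components.** On $I_b$, the coefficient vector of $P_b-\hat\tau^{W_i}_{t,i}$ is within $C\gamma$ of the vector $\boldsymbol\xi_b$ obtained by fitting the noise on $I_{b-1}$. Take $\mathbf z_{i,b}=\langle\boldsymbol\xi_b/\gamma\rangle$. Parts 1 and 2 then hold for this component.

Let $\omega_i=e^{-2\kappa_i}=(e+i/B^2)^{-2}$, so that $\sum_i\omega_i\le\min\{m,B^2\}\le D$. We have $V_i\gamma^2\ge\Lambda\kappa_i$ and $\kappa_i\ge1$. For large $\Lambda$, (9) therefore gives $\mathbb E\|\mathbf z_{i,b}\|_1\le C\omega_ie^{-c\Lambda}$. The same bound holds for $\mathbf w_{i,b}$. Counting blocks,
$$\mathbb E\sum_{i\text{ slow}}\kappa_i\sum_b\|\mathbf w_{i,b}\|_1\le C\frac D{B^2}\sum_i\omega_i\,e^{-c\Lambda}\le CDe^{-c\Lambda}.\tag{12}$$

**Fast components.** The tracker is a single polynomial $\hat P$, fitted on $\{1,\dots,N\}$. Let $\mathbf z_{i,b}$ be the coefficient vector of $(P_b-\hat P)/\gamma$ on $I_b$, rounded toward zero. Parts 1 and 2 again hold.

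For $b\ge2$, the vector $\mathbf w_{i,b}$ is the coefficient vector of $(P_b-P_{b-1})/\gamma$ plus bounded rounding errors. Since $|P_b-P_{b-1}|\le C\gamma$ on $I_{b-1}$, we get $\|\mathbf w_{i,b}\|_1\le C$.

For $b=1$, let $\boldsymbol\xi$ be the fit to the noise on $\{1,\dots,N\}$. On this set the component is within $L_i$ of a polynomial, so $|\hat P(t)-\tau_{t,i}|\le C(L_i+\|\boldsymbol\xi\|_1)$. Comparing $P_1$ and $\hat P$ on $I_0$ gives
$$\|\mathbf w_{i,1}\|_1\le C\big(1+L_i/\gamma+\|\boldsymbol\xi\|_1/\gamma\big).$$
Let $Y_i=\|\langle\boldsymbol\xi\sqrt{N/\Lambda}\rangle\|_1$. Then $\mathbb EY_i\le Ce^{-c\Lambda}$ by (9), and $\|\boldsymbol\xi\|_1/\gamma\le(k+1+Y_i)B/\sqrt D$. Together with (10), this yields
$$\sum_b\log(1+\|\mathbf w_{i,b}\|_1)\le C\big(n_i+\log_+(B^2/D)+Y_i\big).\tag{13}$$
The term $\log_+(B^2/D)$ vanishes unless $m<B^2$. In that case $D\ge m$ and $\kappa_i\le2$, so
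$$\sum_{i\text{ fast}}\kappa_i\log_+(B^2/D)\le2d_0\le 2D.\tag{14}$$

**Prior weight.** The normalizing constants of the distributions of $\nu_i$ and of the entries of $\mathbf w_{i,b}$ are at most $1+2\sum_{j\ge2}j^{-3\kappa_i}\le1+4\omega_i$. A value $j$ thus adds at most $4\omega_i+3\kappa_i\log(1+|j|)$ to $\log(1/\pi(a))$.

The terms $4\omega_i$ add up to at most $CD$, by the block counts and (11). The values $\nu_i$ contribute at most $CD$, again by (11). The parameters $B,D,\Lambda$ contribute at most $C\Lambda D$, because $\log B^2\le\log D+d_0$.

Combining these estimates with (11)–(14) gives $\log(1/\pi(a))\le C\Lambda D+Y$, where $Y\ge0$ and $\mathbb EY\le CDe^{-c\Lambda}$. Markov's inequality proves part 3. ∎

## Appendix C. Proof of Theorem 3

Let $\mathcal Y=\{-1,1\}$ and $n_i=n_i(\varepsilon_T)$. Put $\varepsilon=\min\{1,\varepsilon_T\}$ and $\theta=c_1\varepsilon$, for a sufficiently small constant $c_1\le1$.

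**Many sign vectors with close transforms.** We use the pigeonhole argument of partial coloring (Spencer, 1985). Let $q$ be a power of two and let $\mathbf A$ be the symmetric $q\times q$ Hadamard matrix, with $\mathbf A^2=q\mathbf I$.

For $\boldsymbol\sigma\in\{\pm1\}^q$, the integer vector $\langle\mathbf A\boldsymbol\sigma/(4\sqrt q)\rangle$ has squared 2-norm at most $q/16$, and hence 1-norm at most $q/16$. The number of such vectors is at most
$$16^{q/16}\sum_{\mathbf z\in\mathbb Z^q}16^{-\|\mathbf z\|_1}=(2^{1/4}\cdot17/15)^q\le2^{q/2}.$$
Therefore some set $\mathcal S_q\subseteq\{\pm1\}^q$ satisfies
$$|\mathcal S_q|\ge2^{q/2},\qquad\|\mathbf A(\boldsymbol\sigma-\boldsymbol\sigma')\|_\infty\le8\sqrt q\quad\text{for all }\boldsymbol\sigma,\boldsymbol\sigma'\in\mathcal S_q.\tag{15}$$

**Groups.** A group of type $(q,r)$ and scale $\chi\in(0,1]$ has $qr$ instances $(a,u)$, with $a\le q$ and $u\le r$. It has $q2^{r-1}$ components $(a',\mathbf v)$, with $a'\le q$, $\mathbf v\in\{\pm1\}^r$, and $v_1=1$. These components vanish outside the group, and inside it
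$$\Phi_{(a',\mathbf v)}((a,u),y)=\chi\,y\,A_{a'a}v_u.$$
A *pattern* is a $q\times r$ matrix $\boldsymbol\sigma$ with columns in $\mathcal S_q$. Let $b(q)=\min\{q,9\sqrt q\}/2$. Groups have two properties.

(i) *For every pattern there is $\boldsymbol\mu$ with $\Phi((a,u),y)^{\mathrm T}\boldsymbol\mu=y\sigma_{au}/2$ and $\|\boldsymbol\mu\|_1\le b(q)/\chi$.*

Indeed, $\boldsymbol\sigma=\mathbf A\mathbf E$ for $\mathbf E=\mathbf A\boldsymbol\sigma/q$. Each row $\mathbf E_{a'}$ is a combination of the vectors $\mathbf v$ whose coefficients have 1-norm at most $\|\mathbf E_{a'}\|_\infty$. By (15), $\|\mathbf E_{a'}\|_\infty\le\min\{1,|E_{a'1}|+8/\sqrt q\}$. The first column of $\mathbf E$ is a unit vector, so these norms add up to at most $2b(q)$. Dividing the coefficients by $2\chi$ gives $\boldsymbol\mu$.

(ii) *Suppose the group has probability $w$, its instances are equally likely, and $\mathbb E\{y|(a,u)\}=\theta\sigma_{au}$. Then changing the pattern changes each component of the mean vector by at most $8\chi w\theta/\sqrt q$.*

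Indeed, the component equals $\chi w\theta(qr)^{-1}\sum_uv_u(\mathbf A\boldsymbol\sigma)_{a'u}$, and (15) applies to each column.

**Choice of the groups.** Let $Q$ be the largest power of two with $b(1)+b(2)+b(4)+\dots+b(Q)\le B/2$. It exists because $b(1)=1/2$, and it satisfies $cB^2\le Q\le B^2$. For a group $j$ of type $(q_j,r_j)$, let $\underline n_j$ be the smallest $n_i$ among its components. We consider two kinds of families.

- The first family has a group of type $(2^j,1)$ on components $2^j,\dots,2^{j+1}-1$, for every $j\ge0$ with $2^j\le Q$ and $2^{j+1}-1\le m$. The ranges $2^{j+1}-1\le i\le2^{j+2}-2$ cover all $i\le\min\{m,Q\}$, and $n_i\le\underline n_j$ on the $j$-th range. Since the $n_i$ are sorted, $\sum_jq_jr_j\underline n_j\ge c\sum_{i\le\min\{m,B^2\}}n_i$.
- For each $i$ with $B^2<i\le m$, there is a family with one group of type $(Q,r)$, where $r=1+\lfloor\log_2(i/Q)\rfloor$. It uses the first $Q2^{r-1}\le i$ components and satisfies $Qr\underline n\ge cB^2\kappa_in_i$.

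Since $d_T\le2\sum_{i\le\min\{m,B^2\}}n_i+B^2\max_{i>B^2}\kappa_in_i$, one of these families satisfies $\sum_jq_jr_j\underline n_j\ge cd_T$. Fix that family and set all unused components to zero. Define
$$K_j=\min\{\lfloor\underline n_j\rfloor,T\},\qquad Z=\sum_jq_jr_jK_j\ge c\min\{T,d_T\}=cT\varepsilon^2,$$
$$f_j=\frac{q_jr_jK_j}Z,\qquad w_j=\frac{f_j}2+\frac{b(q_j)}{2\sum_lb(q_l)},\qquad\chi_j=\frac{b(q_j)}{Bw_j}.$$
The probabilities $w_j$ add up to one, and $\chi_j\le1$ because $2\sum_lb(q_l)\le B$.

**Distributions.** Fix an infinitely differentiable $\psi:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,0]$ and 1 on $[1/2,\infty)$. For each group, with $K=K_j$, draw independent uniform patterns $\boldsymbol\sigma^1,\dots,\boldsymbol\sigma^K$ and set $\boldsymbol\sigma^0=\boldsymbol\sigma^1$. Piece $l$ consists of the times with $l-1<Kt/T\le l$. On that piece, let
$$\bar{\boldsymbol\sigma}_t=\boldsymbol\sigma^{l-1}+\psi(Kt/T-l+1)(\boldsymbol\sigma^l-\boldsymbol\sigma^{l-1}).$$
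Under $\mathrm p_t$, group $j$ has probability $w_j$, its instances are equally likely, and their labels have means $\theta\bar{\boldsymbol\sigma}_t$.

We first check smoothness. If $K=1$, the components are constant. Otherwise, (ii) shows that each component is a smooth function of $Kt/T$ whose oscillation and $(k+1)$-th derivative are at most $C\theta/B$. On an interval $J$, with $h=K|J|/T$, it is therefore within
$$(C\theta/B)\min\{1,h^{k+1}\}\le(C\theta/B)h^{s_i}$$
of a polynomial. Since $n_i\ge K\ge2$, we have $L_i\ge(\varepsilon_T/B)(K/2)^{s_i}$. The component is thus $(s_i,L_i)$-smooth for small $c_1$.

We next check the norm. In each group, choose the pattern with weight at least $1/2$ in $\bar{\boldsymbol\sigma}_t$. It agrees in sign with every nonzero entry of $\bar{\boldsymbol\sigma}_t$. Concatenating the vectors from (i) gives $\boldsymbol\mu$ with $\|\boldsymbol\mu\|_1\le\sum_jBw_j=B$ and $\varphi(\boldsymbol\mu)=-1/2$. Then $F(\boldsymbol\mu,\boldsymbol\tau_t)$ equals the Bayes error of $\mathrm p_t$. By (1), $\boldsymbol\mu$ is a minimizer and $R_t^\infty$ is the Bayes error.

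**Excess error.** The groups with $w_j>2f_j$ have $\sum f_j<1/2$. The remaining groups therefore have total probability at least $1/4$. Fix one of them, and a time $t$ in piece $l$ with $Kt/T-l+1\ge1/2$, so that $\bar{\boldsymbol\sigma}_t=\boldsymbol\sigma^l$. At least $T/2$ times have this property, by the symmetry $t\mapsto T-t$.

Given all the other patterns, at most $2T/K$ pairs before $t$ depend on $\boldsymbol\sigma^l$. The distribution of each has Kullback–Leibler (KL) divergence at most $w_j\theta^2$ from the one in which group $j$ has uniform labels. The patterns are independent, so the mutual information between $\boldsymbol\sigma^l$ and the past is at most
$$2Tw_j\theta^2/K\le4T\theta^2q_jr_j/Z\le q_jr_j(\log2)/4$$
for small $c_1$. By (15), $\boldsymbol\sigma^l$ retains at least $q_jr_j/4$ bits of conditional entropy.

Let $\bar e$ be the probability that the learner's prediction differs from $\sigma^l_{au}$, averaged over the instances of the group. Fano's inequality for each entry and concavity show that the binary entropy of $\bar e$ is at least $1/4$ bits. Hence $\bar e\ge1/25$.

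The group thus adds at least $w_j\theta/25$ to the expected excess over the Bayes error at time $t$, and all other contributions are nonnegative. Summing over groups and times gives an average excess of at least $T\theta/200$. Some realization of the patterns attains it. ∎

## Appendix D. Proof of Theorem 4

### Part (a)

The construction embeds a noisy binary search, as in the mistake lower bound for thresholds (Littlestone, 1988). Rare additional instances keep the mean vector constant. Let
$$G=\min\{\lfloor m/5\rfloor,T\},\qquad n=\min\Big\{\Big\lfloor\frac{\log B}{C_0\log(2T)}\Big\rfloor,\Big\lfloor\frac TG\Big\rfloor\Big\}\ge1,$$
$$\theta=\frac1{40}\sqrt{Gn/T},\qquad\zeta=\frac\theta{100T},\qquad\Gamma=\lceil48/\sqrt\theta\rceil.$$

**Features.** There are $G$ copies of the construction, each with five components. The remaining components are zero. Every instance $x$ belongs to one copy and has polynomials $P_{x,y}(u)$ of degree at most four satisfying
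$$P_{x,y}\ge-1/2,\qquad P_{x,1}+P_{x,-1}\ge0\qquad\text{on }\mathbb R.\tag{16}$$
The vector $\Phi(x,y)$ contains the coefficients of $-P_{x,y}/M$ in the components of that copy, where $M$ is the largest absolute value of all the coefficients.

For numbers $u_1,\dots,u_G$, let $\boldsymbol\mu$ have blocks $M(1,u_g,\dots,u_g^4)$. By (16), $\varphi(\boldsymbol\mu)\le-1/2$. Writing $g(x)$ for the copy of $x$, we obtain
$$R_t^\infty\le1/2+\mathbb E_{\mathrm p_t}\{P_{x,y}(u_{g(x)})\}.\tag{17}$$

Each copy has a hidden uniform vector $\boldsymbol\sigma\in\{\pm1\}^n$, independent across copies, and we set $u^*=\sum_j\sigma_j\Gamma^{-j}$. Its instances are of three kinds.

*Regular instances* are the prefixes $x=(\sigma_1,\dots,\sigma_{j-1})$, for $j\le n$. Their polynomials are
$$P_{x,y}=(f^2-1)^2-yf/4,\qquad f(u)=\Gamma^j\Big(u-\sum_{l<j}\sigma_l\Gamma^{-l}\Big).$$
Condition (16) holds, as is seen by considering $|f|\le2$ and $|f|>2$.

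Let $\bar P_j$ be the expectation of $P_{x,y}$ when the label has mean $\theta\sigma_j$. Put $\eta=\sigma_jf-1$ and $\Delta=u-u^*$. Then $|\eta|\le2/\Gamma+\Gamma^n|\Delta|$, and
$$\begin{aligned}\bar P_j&=\eta^2(2+\eta)^2-\frac\theta4(1+\eta)\le-\frac\theta4+\frac\theta{64}+9\eta^2+2\eta^4\\&\le-\frac\theta8+18\Gamma^{4n}(\Delta^2+\Delta^4)=:P^*.\end{aligned}$$
The last step uses $144/\Gamma^2\le\theta/16$.

*Repair instances* are indexed by $(j,\boldsymbol\sigma)$. They have the nonnegative polynomial $(1-2\zeta)(P^*-\bar P_j)/\zeta$ for both labels.

*Anchor instances* have one of the ten nonnegative polynomials $1+u^4\pm u^l$, $0\le l\le4$, for both labels.

**Distributions.** At time $t$, let $j=\lceil nt/T\rceil$ and choose a copy uniformly. With probability $1-2\zeta$, draw its regular instance $(\sigma_1,\dots,\sigma_{j-1})$ with label mean $\theta\sigma_j$. With probability $\zeta$, draw its repair instance $(j,\boldsymbol\sigma)$. With probability $\zeta$, draw a uniform anchor. Labels are uniform in the last two cases.

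The expected polynomial within a copy is $(1-2\zeta)P^*+\zeta(1+u^4)$. It does not depend on $t$, so the mean vector is constant. Its value at $u^*$ is at most $-\theta/10$, so (17) gives $R_t^\infty\le1/2-\theta/10$.

For a minimizer $\boldsymbol\mu$, the function $F(\boldsymbol\mu,\Phi(x,y))$ is nonnegative by (1) and has expectation at most one. It is therefore at most $10G/\zeta$ at each anchor. Comparing the two anchors with the same $l$ gives $|\mu_i|\le5GM/\zeta$ for each used component, and the other entries can be set to zero. Since $M\le C\Gamma^{4n}/\zeta$, $G\le T$, and $\theta\ge1/(40\sqrt T)$, we get $\|\boldsymbol\mu\|_1\le(2T)^{C_0n}\le B$ for a large absolute constant $C_0$.

**Excess error.** Consider the modified experiment in which only regular instances are drawn. Its total variation distance from the original is at most $2\zeta T=\theta/50$.

In the modified experiment, condition on the copy chosen at time $t$ and on all hidden signs except its current sign $\sigma_j$. The instances up to time $t$ do not depend on $\sigma_j$, and the labels depend on it in at most $2T/n$ past steps. The KL divergence between the two laws of the past is at most $(2T/n)(3\theta^2/G)=6/1600$. By Pinsker's inequality, their total variation distance is at most $1/20$. The error probability at time $t$ is thus at least $1/2-\theta/40$.

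In the original experiment, the excess at each time is therefore at least $\theta/10-\theta/40-\theta/50\ge\theta/20$. The result follows because $T\theta=\sqrt{TGn}/40$ and $Gn\ge c\min\{T,m\log B/\log(2T)\}$. ∎

### Part (b)

Let $\beta=B/4$ and $\mathcal X=\{0,1,2,3\}$. Define
$$\Phi(0,1)=(0,0),\quad\Phi(1,1)=(1,0),\quad\Phi(2,1)=(0,1),\quad\Phi(x,-1)=(1,1)\ \text{ for }x\le2,$$
$$\Phi(3,1)=(0,1/\beta),\qquad\Phi(3,-1)=(1/\beta,0).$$
For a uniform sign $\sigma$ and $\theta\le1/2$, let
$$\boldsymbol\tau_t=\frac1{2\beta}(1-\sigma\theta,\,1+\sigma\theta)+\frac{T-t}{4T}(1,1).$$

Let $\mathrm q_t$ give probability $\tau_{t,1}$ to the pair $(1,1)$, probability $\tau_{t,2}$ to $(2,1)$, and the rest to $(0,1)$. Take $\mathrm p_t=\mathrm q_t$ for $t<T$. Let $\mathrm p_T$ be concentrated on instance 3, with label mean $\sigma\theta$. Both $\mathrm p_t$ and $\mathrm q_t$ have mean vector $\boldsymbol\tau_t$ for all $t\le T$.

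For a minimizer $\boldsymbol\mu$, the nonnegative function $F(\boldsymbol\mu,\Phi(x,y))$ has expectation at most $F(\mathbf 0,\boldsymbol\tau_t)=1/2$ under $\mathrm q_t$. Each of the three atoms has probability at least $1/(4\beta)$, so the function is at most $2\beta$ on them. Taking differences gives $\|\boldsymbol\mu\|_1\le4\beta=B$.

The parameters $(-\beta,0)$ and $(0,-\beta)$ both have $\varphi=-1$. Using the first if $\sigma=1$ and the second otherwise gives $R_T^\infty\le(1-\theta)/2$.

Bounding KL divergences by $\chi^2$ divergences, the two laws of the first $T-1$ pairs have KL divergence at most
$$\sum_{j=1}^{T-1}\frac{8(\theta/\beta)^2}{1/\beta+j/T}\le\frac{8\theta^2T\log(1+\beta)}{\beta^2}.$$
This is at most $1/2$ for $\theta=c\min\{1,B/\sqrt{T\log B}\}$. By Pinsker's inequality, the prediction at time $T$ differs from $\sigma$ with probability at least $1/4$. Its error probability, averaged over $\sigma$, is then at least $(1-\theta)/2+\theta/4$, which proves the result. ∎
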